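# The Price of Invariance for MMD Aggregated Two-Sample Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can a minimax optimal two-sample test ignore the units in which the coordinates are recorded? We answer this question for bounded densities on $\mathbb R^d$ whose difference lies in a Sobolev ball of smoothness $s$, the setting of the aggregated Maximum Mean Discrepancy test MMDAgg. More generally, we find the minimax rate of invariant tests for every algebraic group of volume-preserving linear maps, taken together with translations and dilations. This rate is $(\sqrt L/n)^{2s/(4s+d)}$, and only three values of $L$ occur: $1$ for compact groups, $\ln n$ for groups containing a nontrivial unipotent element, and $\ln\ln n$ for all others. Hence, for $d\ge2$, no unit-free test attains the unconstrained minimax rate, and every affine invariant test loses more than an iterated logarithm. The rates are attained by MMDAgg tests of non-asymptotic level which aggregate infinitely many bandwidth matrices, with weights computed from the unlabelled data. No condition on the tails or supports of the densities is needed. Our unit-free test also adapts, at no further cost, to all anisotropic Sobolev balls. When the axes of such a ball are unknown, the minimax rate among all tests has $L=\ln n$.

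## 1 Introduction

We are given samples from densities $p$ and $q$ on $\mathbb R^d$ and must decide whether $p=q$. The answer does not change when one coordinate is converted from metres to millimetres, or when the coordinates are mixed by an invertible matrix. It is natural to ask the same of a test, and Hotelling's test is the classical example of one that complies.

Schrab et al. (2023) introduced MMDAgg, which combines kernel tests over a collection of bandwidth vectors. Their Corollary 10 shows that a fixed dyadic collection has uniform separation rate at most of order $(\ln\ln n/n)^{2s/(4s+d)}$ over Sobolev balls. That test depends on the units. In their Section 5.1 they use multiples of the vector of coordinatewise median distances instead. The resulting test is unit-free, but their power guarantee does not cover it. This raises the question of whether one test can have both properties.

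**Our contributions.** We determine what invariance costs.

- Median rescaling does not preserve the guarantee: for $d\geq2$, the uniform separation rate of the rescaled test does not tend to zero (Proposition 1).
- For any closed group of volume-preserving linear maps, we bound the minimax rate of invariant tests from below and from above (Theorems 2 and 7). Both bounds involve the number of distinct shapes into which the group can deform a ball.
- For algebraic groups the bounds match and give three possible rates (Corollary 8). Freedom from units costs a factor $\sqrt{\ln\ln n}$ in sample size. Affine invariance costs $\sqrt{\ln n}$, and so does invariance under a one-parameter group of shears.
- The unit-free test adapts to anisotropic smoothness, and the affine invariant test is optimal among all tests when the axes of the anisotropy are unknown (Corollary 9).

The main difficulty is the upper bound. An invariant test must treat infinitely many kernel shapes alike, so the right shape has no fixed position in the collection. We show that a bounded density can produce many close pairs for only a few clusters of shapes. Ranking the bandwidths by their numbers of close pairs then gives enough weight to the right one.

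**Related Works.** Kernel aggregation over Sobolev balls was developed by Fromont et al. (2013), Li and Yuan (2019), Albert et al. (2022) and Schrab et al. (2023). Their guarantees, like the recent ones of Hagrass and Sriperumbudur (2026), refer to a coordinate system known to the test. We are not aware of earlier separation rates for this problem under an invariance constraint. Section 4 gives details and credits the techniques we borrow.

**Outline.** Section 2 fixes the framework, and Section 3 presents the test and the results. Sections 4 and 5 discuss earlier work and open questions. All proofs are in Appendix A.

## 2 Background

### 2.1 Hypothesis testing and invariance

We observe independent $X_1,\dots,X_n\sim p$ and $Y_1,\dots,Y_n\sim q$, and write $\psi=p-q$. A test, possibly randomised, has *level* $\alpha$ if it rejects with probability at most $\alpha$ whenever $p=q$. With $\widehat f(\xi)=\int f(x)e^{-ix^\top\xi}dx$, the Sobolev ball is
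$$\mathcal S_d^s(R)=\Big\{f\in L^1\cap L^2:\int\|\xi\|^{2s}|\widehat f(\xi)|^2d\xi\le(2\pi)^dR^2\Big\}.$$
Fix $M>0$ and $\alpha,\beta>0$ with $\alpha+\beta<1$. The *uniform separation rate* $\rho(\Delta,\mathcal C)$ of a test $\Delta$ over a class $\mathcal C$ is the infimum of the $\rho$ for which $\Delta$ has power at least $1-\beta$ whenever
$$\max(\|p\|_\infty,\|q\|_\infty)\le M,\qquad\psi\in\mathcal C,\qquad\|\psi\|_2>\rho.$$
We write
$$\varrho_n(L)=\big(\sqrt L/n\big)^{2s/(4s+d)}.$$
Among all tests of level $\alpha$, the minimax rate over $\mathcal S_d^s(R)$ is of order $\varrho_n(1)$ (Li and Yuan, 2019; Schrab et al., 2023).

Let $H$ be a closed group of $d\times d$ matrices with determinant $\pm1$. A test is *$H$-invariant* if its rejection probability given the data is unchanged when one map
$$x\mapsto tgx+b,\qquad t>0,\ g\in H,\ b\in\mathbb R^d,$$
is applied to all observations. It is *unit-free* if this holds for the group of diagonal matrices with determinant $\pm1$, and *affine invariant* if it holds for all matrices with determinant $\pm1$. We denote by $\underline\rho_H$ the infimum of $\rho(\Delta,\mathcal S_d^s(R))$ over $H$-invariant tests of level $\alpha$.

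### 2.2 Maximum Mean Discrepancy

Let $K$ be a continuous positive definite function with
$$K(0)=\int K=1,\qquad 0\le K(u)\le C_Ke^{-c_K\|u\|}$$
for some $c_K,C_K>0$. Then $K$ and $\widehat K$ take values in $[0,1]$. The Gaussian kernel $e^{-\pi\|u\|^2}$ and the Laplace kernel $e^{-2\|u\|_1}$ qualify.

An invertible *bandwidth matrix* $A$ has *volume* $|A|=|\det A|$. Put $k_A(x,y)=K(A^{-1}(x-y))$ and $\varphi_A(u)=K(A^{-1}u)/|A|$. The squared MMD (Gretton et al., 2012) for the kernel $k_A/|A|$ is
$$\mathrm{MMD}_A^2=\langle\psi,\psi*\varphi_A\rangle=(2\pi)^{-d}\int|\widehat\psi(\xi)|^2\widehat K(A^\top\xi)\,d\xi.\tag{1}$$
For $i\ne j$, define
$$\begin{aligned}h_A(i,j)&=k_A(X_i,X_j)+k_A(Y_i,Y_j)-k_A(X_i,Y_j)-k_A(Y_i,X_j),\\ c_A(i,j)&=k_A(X_i,X_j)+k_A(Y_i,Y_j)+k_A(X_i,Y_j)+k_A(Y_i,X_j),\end{aligned}$$
so that $|h_A|\le\min(2,c_A)$. The test statistic and the *pair count* are
$$U_A=\sum_{i\ne j}h_A(i,j),\qquad S_A=\sum_{i\ne j}c_A(i,j).$$

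### 2.3 Aggregation

For $\epsilon\in\{\pm1\}^n$, swapping $X_i$ and $Y_i$ whenever $\epsilon_i=-1$ leaves $S_A$ unchanged. It turns $U_A$ into the wild bootstrap statistic $U_A^\epsilon=\sum_{i\ne j}\epsilon_i\epsilon_jh_A(i,j)$.

Consider a countable collection $\Lambda$ with weights $w_A\ge0$ of sum at most one, both unchanged by swaps. Let
$$P_A^\epsilon=2^{-n}\#\{\epsilon':U_A^{\epsilon'}\ge U_A^\epsilon\},\qquad Q^\epsilon=\inf_{A:\,w_A>0}P_A^\epsilon/w_A.$$
*MMDAgg* rejects when $2^{-n}\#\{\epsilon:Q^\epsilon\le Q^{\mathbf 1}\}\le\alpha$. This is the procedure of Schrab et al. (2023), based on the correction of Romano and Wolf (2005), written with exact bootstrap probabilities.

Among the $2^n$ swapped datasets, a fraction at most $\alpha$ lead to rejection. The test therefore has level $\alpha$, even for distributions without densities. A union bound shows that $Q^\epsilon<\alpha$ for a fraction at most $\alpha$ of the $\epsilon$, so
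$$\text{MMDAgg rejects whenever }P_A^{\mathbf 1}<\alpha w_A\text{ for some }A\in\Lambda.\tag{2}$$

## 3 Construction of tests and bounds

### 3.1 Assumptions and notation

We assume $d\ge2$ and, in all power statements, $\max(\|p\|_\infty,\|q\|_\infty)\le M$. Positive constants $c,C$, and the meaning of "large $n$", may depend on $d,K,M,\alpha,\beta$ and on the smoothness, $R$ and $\varepsilon$ where these appear. They depend on $H$ only in Corollary 8.

Using the operator norm, we compare two matrices of volume one through
$$D(g,g')=\max\big(\|g^{-1}g'\|,\|g'^{-1}g\|\big)\ge1.$$
This quantity is invariant under left multiplication. It equals one exactly when $g$ and $g'$ map the unit ball to the same ellipsoid. A set is *$T$-separated* if $D\ge T$ for all its distinct pairs. Let
$$N_H(T)=\text{the largest size of a 2-separated subset of }\{g\in H:D(I,g)\le T\}.$$
If $D(I,g),D(I,g')\le T$ and $\|g-g'\|<1/T$, then $D(g,g')<2$. Comparing volumes in $\mathbb R^{d^2}$ thus gives
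$$N_H(T)\le(3T^2)^{d^2},\qquad T\ge1.\tag{3}$$

### 3.2 Rescaling by the median

Let $\lambda_{med}$ be the vector whose $i$-th entry is the median distance between the $i$-th coordinates of two points of the pooled sample.

**Proposition 1** (proof in Appendix A.1). *Let $\Delta$ be MMDAgg with the Gaussian kernel and finitely many multiples of $\mathrm{diag}(\lambda_{med})$. The multipliers and weights are deterministic and may depend on $n$. Then $\rho(\Delta,\mathcal S_d^s(R))\ge c$ for large $n$.*

The reason is that mass shared by $p$ and $q$ can determine the medians while being unrelated to $\psi$.

### 3.3 Lower bound for invariant tests

**Theorem 2** (proof in Appendix A.2). *For every closed $H$ and large $n$,*
$$\underline\rho_H\ge c\,\varrho_n\Big(\ln\big(eN_H(n^{1/(4s+d)})\big)\Big).$$

This bound applies to tests which know $s$, $R$ and $M$. The hard alternatives are small perturbations of uniform densities on parallelepipeds, so the loss is not caused by heavy tails.

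### 3.4 Non-asymptotic invariant MMDAgg test: definition and level

The test uses $d+1$ further observations $X_{-d},\dots,X_0\sim p$. Taking them from the sample replaces $n$ by $n-d-1$, which affects only constants.

**Collection.** Let $W=[X_{-1}-X_0,\dots,X_{-d}-X_0]$. We do not reject on the null event that $W$ is singular. The group $G=\{tg:t>0,g\in H\}$ is closed in $GL_d(\mathbb R)$, so a representative $\sigma(W)$ of each coset $GW$ can be chosen measurably. Then $F(W)=W\sigma(W)^{-1}$ lies in $G$, and $F(gW)=gF(W)$ for $g\in G$. For affine invariance one can take $F(W)=W$.

Fix a maximal 2-separated set $\Gamma\subset H$, which is countable by (3), and put
$$\Lambda=\{2^{\ell}F(W)\gamma:\ell\in\mathbb Z,\ \gamma\in\Gamma\}.$$
The matrix $F(W)$ only positions the grid. It need not estimate anything.

**Weights.** For $A\in\Lambda$ with $S_A\ge1$, define its *class* and its *rank* by
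$$j_A=\lfloor\log_2S_A\rfloor,\qquad r_A=\#\{B\in\Lambda:|B|\le|A|,\ S_B\ge2^{j_A}\}.$$
A small rank means that few bandwidths collect as many close pairs with as little volume. We set
$$w_A=\frac{\pi_{j_A}}{2r_A^2},$$
with $w_A=0$ if $S_A<1$ or $r_A=\infty$. Here $(\pi_j)$ is one of two priors on $\{0,\dots,\lfloor\log_2(4n^2)\rfloor\}$:

- the *uniform* prior, which gives a parameter-free test;
- the prior *centred* at an integer $j_0$, given by $\pi_j=\frac13(1+|j-j_0|)^{-2}$.

We write $\Delta_H$ for MMDAgg with this collection and these weights.

**Proposition 3** (proof in Appendix A.3). *For every $n\geq2$, the weights sum to at most one, and $\Delta_H$ is $H$-invariant and has level $\alpha$.*

### 3.5 Controlling the power

The statements of this subsection hold conditionally on $W$, uniformly in its value. A bandwidth of volume at most $V$ has expected pair count at most $4Mn^2V$. The first result limits how many bandwidths come close to this bound.

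**Lemma 4** (proof in Appendix A.4). *For $V,\delta\in(0,1]$,*
$$\#\{B\in\Lambda:|B|\le V,\ \mathbb ES_B\ge4M\delta n^2V\}\le\frac4{\delta^2}\,N_H\Big(\frac C{\delta^3V}\Big).$$

Next we show that none of the infinitely many other bandwidths has a large count by chance.

**Proposition 5** (proof in Appendix A.5). *Let $\varepsilon\in(0,1)$ and $n^{-2+\varepsilon}\le V\le n^{-\varepsilon}$. For large $n$, with probability at least $1-\beta/4$, every $B\in\Lambda$ with $|B|\le V$ satisfies*
$$\max_i\sum_{j\ne i}c_B(i,j)\le C(nV+\ln n)\qquad\text{and}\qquad S_B<\max\big(n\sqrt V,\,4\,\mathbb ES_B\big).$$

A bandwidth whose pair count is a fraction $\delta$ of the maximum may have a large rank, which adds a term of order $\ln(1/\delta)$ to $\ln(1/w_A)$. The bound on its bootstrap variance, however, is smaller by the factor $\delta$. Since $\delta\ln(1/\delta)\le1$, the second effect absorbs the first.

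**Theorem 6** (proof in Appendix A.6). *Let $\varepsilon\in(0,1)$, and let $A\in\Lambda$ satisfy $n^{-2+\varepsilon}\le|A|\le n^{-\varepsilon}$. Suppose that either*

1. *the prior is uniform and $L=\ln(eN_H(n^3))+\ln\ln n$, or*
2. *the prior is centred, $|j_0-\log_2(n^2|A|)|\le d+1$ and $L=\ln(eN_H(n^3))$.*

*There is a constant $C_1$ such that, for large $n$, the test $\Delta_H$ has power at least $1-\beta$ whenever*
$$\mathrm{MMD}_A^2\ge C_1\frac{\sqrt L}{n\sqrt{|A|}}.$$

### 3.6 Uniform separation rates over Sobolev balls

**Theorem 7** (proof in Appendix A.7). *Let $H$ be closed and $s,R>0$. With the uniform prior, for large $n$,*
$$\rho(\Delta_H,\mathcal S_d^s(R))\le C\varrho_n\big(\ln(eN_H(n^3))+\ln\ln n\big).$$
*With a centred prior depending on $s$, the term $\ln\ln n$ can be removed.*

A group is *algebraic* if it is defined by polynomial equations in the matrix entries. A matrix $u$ is *unipotent* if $u-I$ is nilpotent, as is the case for a shear.

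**Corollary 8** (proof in Appendix A.8). *For every algebraic $H$, we have $\underline\rho_H\asymp\varrho_n(L)$ with $L$ as follows.*

| Group $H$ | Examples | $L$ |
|---|---|---|
| compact | rotations, permutations of coordinates | $1$ |
| not compact, no unipotent element other than $I$ | changes of units | $\ln\ln n$ |
| has a unipotent element other than $I$ | shears, triangular matrices, all matrices | $\ln n$ |

*In the last two cases, the parameter-free test $\Delta_H$ attains the rate for all $s$, $R$ and $M$.*

Thus a unit-free test pays $\sqrt{\ln\ln n}$ even when $s$ is known, and pays nothing more in rate for not knowing $s$. An affine invariant test, whether kernel-based or not, cannot match the guarantee of Schrab et al. (2023, Corollary 10).

The corollary also holds for unequal sample sizes, with $n$ the smaller one. The lower bound perturbs only the smaller sample, and the test can discard the surplus.

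### 3.7 Anisotropic Sobolev balls

For $\mathbf s\in(0,\infty)^d$, define $\mathcal S_d^{\mathbf s}(R)$ by replacing $\|\xi\|^{2s}$ with $\sum_i|\xi_i|^{2s_i}$. In $\varrho_n$, let $s$ be the harmonic mean given by $d/s=\sum_i1/s_i$. Let $\mathcal R_d^{\mathbf s}(R)$ be the union of all rotations of this ball.

**Corollary 9** (proof in Appendix A.9).

1. *For all $\mathbf s$ and $R$, the parameter-free unit-free test has rate at most $C\varrho_n(\ln\ln n)$ over $\mathcal S_d^{\mathbf s}(R)$ for large $n$.*
2. *If the $s_i$ are not all equal, the minimax rate over $\mathcal R_d^{\mathbf s}(R)$ among all tests of level $\alpha$ is of order $\varrho_n(\ln n)$. The parameter-free affine invariant test attains it.*

## 4 Related work

The factor $\sqrt{\ln\ln n}$ is known as the cost of adapting to $s$ (Spokoiny, 1996; Ingster, 2000). In Corollary 8 it has a different source, since it persists when $s$ is known.

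Fromont et al. (2013) and Albert et al. (2022) adapt to anisotropic smoothness along given axes, using bandwidths and weights fixed in advance. Schrab (2025) surveys later results on aggregation and pooling, and Hagrass and Sriperumbudur (2026) obtain adaptive Sobolev rates for regularised tests. These guarantees are stated in fixed coordinates. By invariance, our test has the same power against every image of an alternative under $H$, however ill-conditioned the map. Biggs et al. (2023) showed that a prior over kernels may be learnt from unlabelled data without affecting the level. We use this principle; the ranks and their analysis are what we add.

Invariance is a classical requirement in multivariate testing (Lehmann and Romano, 2005; Henze, 2002). The Hunt–Stein theorem, under which it is free, needs an invariant set of alternatives and does not apply here. Amenability is not the dividing line either, since an abelian group of shears costs as much as the full affine group. Chen and Cherapanamjeri (2023) found a cost of affine equivariance in a different problem, robust mean estimation.

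Our lower bound uses the random perturbations of Ingster (1987). Mixing checkerboards of different aspect ratios appears in the histogram lower bounds of Diakonikolas et al. (2019), and we extend this idea to arbitrary families of shapes. Lemma 4 is an overlap estimate in the spirit of Córdoba (1977). The count of disjoint pairs in Proposition 5 follows an idea of Erdős and Tetali (1990).

## 5 Conclusion and future work

We have shown that invariance under an algebraic group costs a factor $1$, $\sqrt{\ln\ln n}$ or $\sqrt{\ln n}$ in sample size, and that MMDAgg with rank-based weights attains each of these rates.

The level holds for every $n$, whereas the rates are proved for large $n$ and fixed $d$. We have not studied efficient computation of the ranks or run experiments. Exact constants remain open. For closed groups which are not algebraic, Theorems 2 and 7 hold, but we have not shown that they always match.

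## Appendix A. Proofs

### A.1 Proof of Proposition 1

Let $q_0$ be uniform on a cube of volume $2/M$. Choose a smooth $\psi\ne0$ supported in this cube, with $\int\psi\,dx_1\equiv0$, $|\psi|\le M/4$ and $\psi\in\mathcal S_d^s(R)$. Let $\nu_t$ be uniform on $[0,t]\times[0,1]^{d-1}$, and put $q_t=(q_0+\nu_t)/2$ and $p_t=q_t+\psi$. For large $t$, both are densities bounded by $M$.

Dividing the first coordinate by $t$ does not affect the test. As $t\to\infty$, the two rescaled laws converge weakly to the same law $P_\infty$. Its first coordinate is $0$ with probability $1/2$ and is otherwise continuous. Under $P_\infty$, all medians are therefore positive with probability tending to one as $n\to\infty$.

We claim that, almost surely on this event, $U_A^\epsilon\ne U_A^{\epsilon'}$ whenever $\epsilon'\ne\pm\epsilon$. Condition on the first $d-1$ coordinates of the data. The vector $z$ of last coordinates has a density, and $U_A^\epsilon-U_A^{\epsilon'}$ is a nontrivial linear combination of the functions
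$$\exp\big(-\kappa(z_a-z_b)^2/\lambda(z)^2\big),\qquad a<b,$$
for some $\kappa>0$. The median $\lambda(z)$ is linear on each of finitely many open convex cones, which cover almost every $z$.

On the slice $\lambda(z)=1$ of such a cone, the exponents are polynomials. The difference of any two is nonconstant, because an indefinite quadratic form is not a multiple of $\lambda(z)^2$. Their exponentials are thus linearly independent. A nonzero analytic function vanishes only on a null set, which proves the claim.

The output depends only on the orderings of the $U_A^\epsilon$, so it is almost surely locally constant on the event above. By weak convergence and the level under $P_\infty$, the limit superior of the power as $t\to\infty$ is at most $\alpha+o(1)$. This is below $1-\beta$ for large $n$, whence $\rho(\Delta,\mathcal S_d^s(R))\ge\|\psi\|_2$. ∎

### A.2 Proof of Theorem 2

Let $q$ be uniform on a cube of volume $2/M$. Fix $\phi\in C_c^\infty((0,1)^d)$ with $\int\phi=0$ and $\|\phi\|_2=1$.

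For $|g|=1$ and $\lambda>0$, the cells $\lambda g(\nu+[0,1]^d)$, $\nu\in\mathbb Z^d$, tile $\mathbb R^d$. If $\lambda\|g\|$ is small enough, at least $m=\lfloor1/(M\lambda^d)\rfloor\ge1/(2M\lambda^d)$ of them lie in the cube. Choose $m$ such cells, and for $\theta\in\{\pm1\}^m$ put
$$e_{g,\nu}(x)=\lambda^{-d/2}\phi(g^{-1}x/\lambda-\nu),\qquad\psi_{g,\theta}=\frac\rho{\sqrt m}\sum_\nu\theta_\nu e_{g,\nu}.$$
Then $\|\psi_{g,\theta}\|_2=\rho$ and $\|\psi_{g,\theta}\|_\infty\le C\rho$. For small $\rho$, the function $q+\psi_{g,\theta}$ is a density bounded by $M$.

**Lemma 10.** *There is $c_0>0$ with the following property. Let $\Gamma_0$ be a 2-separated set of $N$ matrices of volume one, and suppose that*
$$\lambda\max_{g\in\Gamma_0}\|g\|\le c_0,\qquad\rho\le c_0,\qquad n\rho^2\lambda^d\le c_0,\qquad n^2\rho^4\lambda^d\le c_0\ln(eN).$$
*Then every test of level $\alpha$ has power below $1-\beta$ against some pair $(q+\psi_{g,\theta},q)$ with $g\in\Gamma_0$.*

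*Proof.* Draw $g\in\Gamma_0$ and $\theta$ uniformly, and let $\mathcal L$ be the likelihood ratio of the resulting mixture with respect to the null $(q,q)$. The average power is at most $\alpha+(\mathbb E\mathcal L^2-1)^{1/2}$, so it suffices to make $\mathbb E\mathcal L^2$ close to one. For an independent copy $(g',\theta')$,
$$\mathbb E\mathcal L^2=\mathbb E\Big(1+\frac2M\langle\psi_{g,\theta},\psi_{g',\theta'}\rangle\Big)^n\le\mathbb E\exp(\kappa\,\theta^\top\Xi\theta'),$$
where $\Xi_{\nu\nu'}=\langle e_{g,\nu},e_{g',\nu'}\rangle$ and $\kappa=2n\rho^2/(Mm)$. The hypotheses give $\kappa\le4c_0$ and $\kappa^2m\le c_1\ln(eN)$, with $c_1=8c_0/M$.

Both systems are orthonormal, so $\|\Xi\|\le1$ and $\|\Xi\|_F^2\le m$. The inequality $\cosh x\le e^{x^2/2}$ lets us replace $\theta$, and then $\theta'$, by standard Gaussian vectors. For $\kappa^2\le1/2$, this gives
$$\mathbb E_{\theta,\theta'}\exp(\kappa\,\theta^\top\Xi\theta')\le\det(I-\kappa^2\Xi\Xi^\top)^{-1/2}\le\exp(\kappa^2\|\Xi\|_F^2).$$

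Each $|\Xi_{\nu\nu'}|$ is at most $\|\phi\|_\infty^2\lambda^{-d}$ times the volume of the intersection of the two cells. Hence the absolute row sums of $\Xi$ are at most $\|\phi\|_\infty^2$. Moreover, $g^{-1}g'[0,1]^d$ lies in a slab of width $\sqrt d/\|g'^{-1}g\|$. By this and the symmetric fact, each intersection has volume at most $C\lambda^d/D(g,g')$. It follows that $\|\Xi\|_F^2\le Cm/D(g,g')$.

Take $T=\ln(eN)$. By (3), for each $g$ at most $(3T^2)^{d^2}$ elements $g'$ have $D(g,g')\le T$. Therefore
$$\mathbb E\mathcal L^2\le\min\Big\{(eN)^{c_1},\ e^{Cc_1}+\frac{(3T^2)^{d^2}(eN)^{c_1}}N\Big\}.$$
For $c_1\le1/2$, the last fraction is as small as we wish once $N$ exceeds a constant $N_0$. Using the first bound for $N\le N_0$, and then taking $c_0$ small, proves the lemma. ∎

Now let $\Gamma_0\subset H$ attain $N=N_H(n^{1/(4s+d)})$. Put
$$L=\ln(eN),\qquad\lambda=(L/n^2)^{1/(4s+d)},\qquad\rho=c\lambda^s=c\varrho_n(L).$$
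By (3), $L\le C\ln n$. Thus $\lambda\max_{\Gamma_0}\|g\|$, $\rho$ and $n\rho^2\lambda^d$ tend to zero, while $n^2\rho^4\lambda^d=c^4L$. Lemma 10 applies for small $c$ and large $n$.

An $H$-invariant test has the same power against $(q+\psi_{g,\theta},q)$ as against this pair composed with $g$. The latter densities are bounded by $M$, and their difference is
$$f(x)=\rho\,m^{-1/2}\lambda^{-d/2}\sum_\nu\theta_\nu\phi(x/\lambda-\nu).$$
The summands have disjoint supports, so the derivatives of $f$ of order $k=\lceil s\rceil$ have $L^2$ norm at most $C\rho\lambda^{-k}$. Hölder's inequality then yields $\int\|\xi\|^{2s}|\widehat f|^2\le C\rho^2\lambda^{-2s}=Cc^2$. For small $c$ we have $f\in\mathcal S_d^s(R)$, and $\|f\|_2=\rho$. ∎

### A.3 Proof of Proposition 3

Take finitely many bandwidths of one class. All of them are counted in the rank of the one with the largest volume. Hence at most $k$ members of a class have rank at most $k$, and the sum of $r_A^{-2}$ over a class is at most $\sum_{k\ge1} k^{-2}<2$. Both priors have mass at most one, so the weights do too.

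The collection and the weights are unchanged by swaps. The level follows from Section 2.3, conditionally on $W$.

A map $x\mapsto gx+b$ with $g\in G$ replaces each $A\in\Lambda$ by $gA$, and $k_{gA}(gx+b,gy+b)=k_A(x,y)$. All statistics and all comparisons of volumes are preserved, and so is the output. ∎

### A.4 Proof of Lemma 4

Write $F(W)=t_0g_0$ with $t_0>0$ and $g_0\in H$. The elements of $\Lambda$ of a given volume are a common multiple of $g_0\Gamma$, which is again a maximal 2-separated subset of $H$. The formula defining $D$ is unaffected by the common multiple.

If $|B|=|B'|$, then
$$\langle\varphi_B,\varphi_{B'}\rangle=\frac1{|B|}\int K(y)K(B'^{-1}By)\,dy\le\frac C{|B|\,D(B,B')}.\tag{4}$$
Indeed, $\|B'^{-1}By\|\ge\|B'^{-1}B\|\,|\langle y,e\rangle|$ for a top right singular vector $e$. Integrating the exponential envelope of $K$ bounds the integral by $C/\|B'^{-1}B\|$, and the roles of $B$ and $B'$ can be exchanged.

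Let $f=p+q$, so that $|\widehat f|\le2$ and $\|f\|_2^2\le4M$. We have $\mathbb ES_B=n(n-1)|B|v_B$, where
$$v_B=(2\pi)^{-d}\int|\widehat f|^2\,\widehat\varphi_B\le4M.$$
Each $B$ counted in the lemma thus satisfies $\delta V\le|B|\le V$ and $v_B\ge4M\delta$. At most $1+\log_2(1/\delta)\le2/\delta$ volumes are possible.

Fix one volume, and suppose that $k=\lceil2/\delta\rceil\le3/\delta$ of the counted matrices, $B_1,\dots,B_k$, are $T$-separated. For $a\in[0,1]^k$ we have
$$\sum_ia_i\le1+\sum_{i<i'}a_ia_{i'},$$
since both sides are affine in each variable and the inequality holds on $\{0,1\}^k$. Apply this to $a_i=\widehat\varphi_{B_i}(\xi)$ and integrate against $(2\pi)^{-d}|\widehat f|^2$. By Plancherel's theorem and (4),
$$8M\le\sum_iv_{B_i}\le4M+4\sum_{i<i'}\langle\varphi_{B_i},\varphi_{B_{i'}}\rangle\le4M+\frac{18C}{\delta^3VT}.$$
This is impossible for $T=C'/(\delta^3V)$ with $C'\ge2$ large enough.

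For this $T$, a maximal $T$-separated family of counted matrices has at most $2/\delta$ members. Every counted matrix of the fixed volume is within $D<T$ of one of them. By left invariance, each such neighbourhood contains at most $N_H(T)$ counted matrices. Multiplying the three bounds concludes the proof. ∎

### A.5 Proof of Proposition 5

**Row sums.** We use the relative Vapnik–Chervonenkis inequality (Boucheron et al., 2005, Theorem 5.1) in the following form. Given a class of sets of finite VC dimension and $n$ independent draws from a law $P$, with probability at least $1-1/n$ every set $E$ of the class contains at most $2nP(E)+C\ln n$ draws. The constant depends only on the VC dimension.

Apply this to ellipsoids and to each of the two samples. If $|B|\le V$, the ellipsoid $\{y:\|B^{-1}(x-y)\|\le t\}$ has probability at most $Ct^dV$. Also,
$$K(u)\le C_K\int_0^\infty c_Ke^{-c_Kt}\,\mathbf 1(\|u\|\le t)\,dt.$$
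Integrating over $t$ bounds all the row sums by $b=C(nV+\ln n)$, on an event $\mathcal E$ of probability at least $1-2/n$. With $\tau=n\sqrt V$, note that
$$b/\tau\le Cn^{-\varepsilon/2}\ln n.\tag{5}$$

**Pair counts.** Let $k=\lceil\ln^2n\rceil$, so that $8kb\le\tau$ for large $n$. Let $\Sigma_B$ be the sum of $\prod_{l=1}^kc_B(i_l,j_l)$ over all tuples of $2k$ distinct indices. By independence, $\mathbb E\Sigma_B\le(\mathbb ES_B)^k$.

On $\mathcal E$, the ordered pairs meeting any given $2k$ indices contribute at most $4kb$ to $S_B$. Choosing the pairs one after another gives $\Sigma_B\ge(S_B-4kb)_+^k$. Markov's inequality now yields
$$\mathbb P\big(\mathcal E,\ S_B\ge\max(\tau,4\mathbb ES_B)\big)\le\min\Big(\frac12,\frac{2\,\mathbb ES_B}\tau\Big)^k.$$

Matrices with $\mathbb ES_B=0$ contribute nothing. Group the others according to the integer $i\ge0$ for which $\mathbb ES_B/(4M\tau^2)\in(2^{-i-1},2^{-i}]$. By Lemma 4 and (3), group $i$ has at most $C(2^in)^a$ members, where $a=6d^2+2$. Since $\tau\le n$, a union bound gives a total probability of at most
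$$\sum_{i\ge0}C(2^in)^a\,2^{-(k-a-1)}(8Mn2^{-i})^{a+1}\le Cn^{2a+1}2^{-k},$$
which tends to zero. ∎

### A.6 Proof of Theorem 6

Write $V=|A|$, $\tau=n\sqrt V$ and $\mu=\mathrm{MMD}_A^2$, so that $\mu\ge C_1\sqrt L/\tau$. Constants $C$ in this proof do not depend on $C_1$.

**The statistic.** We have $\mathbb EU_A=n(n-1)V\mu\ge\tau^2\mu/2$. Let $\chi=\psi*\varphi_A$. Since $0\le\widehat K\le1$, we have $\|\chi\|_2^2\le\mu$. The conditional mean of $h_A(1,2)$ given $(X_1,Y_1)$ is $V(\chi(X_1)-\chi(Y_1))$, whose variance is at most $2MV^2\mu$. Also $\mathbb Eh_A^2\le2\mathbb Ec_A\le8MV$. The variance formula for $U$-statistics gives
$$\operatorname{var}U_A\le8Mn^3V^2\mu+16Mn^2V,\qquad\frac{\operatorname{var}U_A}{(\mathbb EU_A)^2}\le\frac{32M}{C_1}+\frac{64M}{C_1^2}.$$
For $C_1\ge8$ large enough, Chebyshev's inequality shows that
$$U_A\ge C_1\sqrt L\,\tau/4\tag{6}$$
with probability at least $1-\beta/2$. We work on this event and on that of Proposition 5.

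**The weight.** Since $S_A\ge U_A\ge2\tau$, we have
$$\tau\le2^{j_A}\le S_A<4\mathbb ES_A\le16M\tau^2.$$
Hence $\delta=2^{j_A}/(16M\tau^2)$ lies in $[1/(16M\tau),1]$.

Each $B$ counted in $r_A$ has $S_B\ge2^{j_A}\ge\tau$, and so $\mathbb ES_B>S_B/4\ge4M\delta\tau^2$. Lemma 4 is deterministic and holds for every $\delta$, so it applies to this random value. As $1/(\delta^3V)\le Cn^3\sqrt V=o(n^3)$, it gives $r_A\le4\delta^{-2}N_H(n^3)$ for large $n$.

For the uniform prior, $\ln(1/\pi_{j_A})\le C\ln\ln n$. For the centred prior, $|j_A-j_0|\le\log_2(1/\delta)+C$. In both cases,
$$x:=\ln\frac{20}{\alpha\beta w_A}\le C\big(L+\ln(1/\delta)\big).$$
In particular, $\delta x\le CL$ and $x\le C\ln n$.

**The threshold.** For a nonzero matrix $Z$ with zero diagonal and uniform signs $\epsilon$, the Hanson–Wright inequality (Rudelson and Vershynin, 2013) states that
$$\mathbb P\big(\epsilon^\top Z\epsilon\ge C_0(\|Z\|_F\sqrt x+\|Z\|x)\big)\le2e^{-x}$$
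for a universal constant $C_0$. Take $Z_{ij}=h_A(i,j)$. Then $\|Z\|_F^2\le2S_A\le64M\delta\tau^2$. Since $Z$ is symmetric, $\|Z\|$ is at most the row sum bound $b$. By (5),
$$\|Z\|_F\sqrt x+\|Z\|x\le8\tau\sqrt{M\delta x}+bx\le C\sqrt L\,\tau.$$
For $C_1$ large enough, (6) therefore gives $P_A^{\mathbf 1}\le\alpha\beta w_A/10$, and the test rejects by (2). The probability of failure is at most $3\beta/4$. ∎

### A.7 Proof of Theorem 7

Take $L$ as in Theorem 6 and $\lambda=(L/n^2)^{1/(4s+d)}$. For the centred prior, take $j_0=\lfloor\log_2(n^2\lambda^d)\rfloor$.

Let $g_*\in H$. Whatever the value of $W$, the maximality of $g_0\Gamma$ provides $A=t\gamma\in\Lambda$ with $\lambda/2<t\le\lambda$ and $D(g_*,\gamma)<2$. Then
$$2^{-d}\lambda^d\le|A|\le\lambda^d,\qquad\|A^\top\xi\|\le2\lambda\|g_*^\top\xi\|.\tag{7}$$
Since $\lambda^d=n^{-2d/(4s+d)+o(1)}$, Theorem 6 applies with some $\varepsilon$ depending on $s$ and $d$. Because $\sqrt L/(n\lambda^{d/2})=\lambda^{2s}$, its condition holds once $\mathrm{MMD}_A^2\ge C\lambda^{2s}$.

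Choose $\eta>0$ such that $\widehat K\ge1/2$ on the ball of radius $\eta$, and take $g_*=I$. By (7), $\|A^\top\xi\|>\eta$ implies $\|\xi\|^{2s}\ge c\lambda^{-2s}$. For $\psi\in\mathcal S_d^s(R)$, equation (1) then gives
$$\mathrm{MMD}_A^2\ge\tfrac12\big(\|\psi\|_2^2-C\lambda^{2s}\big).\tag{8}$$
The power is thus at least $1-\beta$ as soon as $\|\psi\|_2\ge C'\lambda^s=C'\varrho_n(L)$. ∎

### A.8 Proof of Corollary 8

By Theorems 2 and 7, it suffices to show that $\ln(eN_H(T))$ has order $1$, $\ln\ln T$ and $\ln T$ in the three rows of the table.

**Compact groups.** Here $D$ is bounded on $H$, so $N_H$ is bounded by (3).

**Groups with a unipotent $u\ne I$.** The power $u^k$ is a nonconstant polynomial in $k\in\mathbb Z$ of degree at most $d-1$. Hence $2\le D(I,u^k)\le Ck^{d-1}$ for all $k\geq k_0$, for some $k_0$. The powers of $u^{k_0}$ give $N_H(T)\ge cT^{1/(d-1)}$, and (3) gives a polynomial upper bound.

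**The remaining groups.** The unipotent radical of $H$ is trivial, so $H$ is reductive. By Mostow (1955), a reductive real algebraic group is conjugate to one which is stable under transposition. Such a group has the polar decomposition $H=\exp(\mathfrak p)(H\cap O(d))$, where $\mathfrak p$ is the space of symmetric matrices in its Lie algebra $\mathfrak h$. Suppose first that $H$ itself has this form. As $H$ is not compact, $\mathfrak p\ne0$.

For $S\in\mathfrak p$, the map $Y\mapsto[S,Y]$ is self-adjoint on $\mathfrak h$. If $[S,Y]=aY$ with $a\ne0$ and $Y\ne0$, then $[S,Y^k]=kaY^k$ for all $k$, which forces $Y$ to be nilpotent. Then $e^Y\ne I$ is a unipotent element of $H$, a contradiction. So $S$ commutes with $\mathfrak h$, and
$$D(e^So,e^{S'}o')=e^{\|S-S'\|}\qquad\text{for }S,S'\in\mathfrak p,\ o,o'\in H\cap O(d).$$

The powers of $e^S$, for a large $S$, give $N_H(T)\ge c\ln T$. Conversely, $\{g\in H:D(I,g)\le T\}$ is covered by $C(\ln (eT))^{\dim\mathfrak p}$ balls of bounded $D$-radius. By (3), each ball holds a bounded number of points of a 2-separated set. Conjugation changes $D$ by at most a constant factor, so both arguments apply to the original group as well. ∎

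### A.9 Proof of Corollary 9

For $\lambda$ as in Appendix A.7, let $\lambda_i=\lambda^{s/s_i}$ and $g_*=\lambda^{-1}\mathrm{diag}(\lambda_1,\dots,\lambda_d)$. This matrix has determinant one, so it belongs to both the diagonal group and the full group.

**Upper bounds.** By (7), $\|A^\top\xi\|>\eta$ implies $\lambda_i|\xi_i|\ge c$ for some $i$, and hence $\sum_i|\xi_i|^{2s_i}\ge c\lambda^{-2s}$. So (8) holds for $\psi\in\mathcal S_d^{\mathbf s}(R)$, and Appendix A.7 gives the rate $\varrho_n(L)$. By Appendix A.8, $L\asymp\ln\ln n$ for the unit-free test and $L\asymp\ln n$ for the affine invariant one. The latter bound extends to $\mathcal R_d^{\mathbf s}(R)$ by invariance.

**Lower bound.** Take $L=\ln n$ and assume, after relabelling, that $s_1>s_2$. Let $O_\vartheta$ be the rotation by the angle $\vartheta$ in the first two coordinates. An off-diagonal entry of $g_*^{-1}O_{\vartheta'-\vartheta}\,g_*$ shows that
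$$D(O_\vartheta g_*,O_{\vartheta'}g_*)\ge|\sin(\vartheta-\vartheta')|\,\lambda_1/\lambda_2.$$
The ratio $\lambda_1/\lambda_2$ grows polynomially in $n$, so these matrices contain a 2-separated set $\Gamma_0$ of size at least $n^c$. Also $\lambda\|O_\vartheta g_*\|=\max_i\lambda_i\to0$. Lemma 10 therefore applies with $\rho=c'\lambda^s$ for small $c'$.

For $g=O_\vartheta g_*$, the function $f=\psi_{g,\theta}\circ O_\vartheta$ is a sum of bumps on disjoint axis-parallel cells with sides $\lambda_i$. The derivative and Hölder bounds of Appendix A.2, applied in coordinate $i$, give
$$\int|\xi_i|^{2s_i}|\widehat f|^2\le C\rho^2\lambda_i^{-2s_i}=Cc'^2.$$
Thus $\psi_{g,\theta}\in\mathcal R_d^{\mathbf s}(R)$ for small $c'$, and every test of level $\alpha$ has rate at least $c'\varrho_n(\ln n)$. ∎
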